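# A one-recursion proof of the $O(1/k)$ rate for distributed stochastic optimization over random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Jakovetic, Bajovic, Sahu and Kar: for smooth strongly convex costs and i.i.d. networks that are connected on average, the distributed stochastic gradient method has mean square error $O(1/k)$ at every node. We measure the error from an explicit deterministic point that approaches the solution. One elementary inequality then removes the consensus step, leaving the classical scalar recursion for centralized stochastic gradient descent. The proof needs no preliminary bound on the iterates, no disagreement estimate, and no mixing rate for the network. It covers the theorem's whole range of consensus weights at once. It also relaxes the step-size condition $\alpha_0>2N/\mu$ to $\alpha_0>1/(2\mu)$, which an example shows to be sharp.

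## 1. Introduction

In distributed estimation, control and learning, networked nodes often have to minimize a sum of local costs from noisy gradients while their links fail at random. A basic method lets each node move toward its current neighbors (consensus) and against its own noisy gradient (innovation). Jakovetic, Bajovic, Sahu and Kar [1, Theorem 3.1] showed that, for smooth strongly convex costs, this method has mean square error (MSE) $O(1/k)$.

This paper contributes a simpler proof of their theorem. The main obstacle is that the local gradients do not vanish at the global solution, so they keep pushing the nodes apart. We shift the reference point so that the mean consensus term cancels this push. Finding the shift takes one linear equation in the mean Laplacian, and the solvability of that equation is our only use of connectivity. After the shift, the consensus step need not make any progress, and we can discard it separately for each realization of the network.

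We now review the closest literature, which falls into two groups: 1) analyses that separate the network average from the disagreement; and 2) analyses that compare the iterates with a fixed point of the noiseless method.

Reference [1] belongs to the first group. It solves three recursions in turn, for the size of the iterates, their disagreement, and the error of their average. The second recursion rests on a contraction lemma for random Laplacians from [2]. Reference [3] uses the same three estimates for static networks. References [4], [5] couple a descent inequality for the average with disagreement recursions, and [4] allows random networks. These later works also quantify the effect of the topology, which we do not attempt.

The second group builds on the fact that distributed gradient descent is gradient descent on a penalized cost; see, e.g., [6]. Larsson and Michelusi [7] give an elementary analysis that proves contraction to a fixed point and separately bounds that point's distance from the solution. They extend it to varying step-sizes and treat link failures as state-dependent noise. Reference [8] uses two decaying weights and obtains an $O(1/\sqrt{k})$ rate under channel noise. For static networks and constant step-sizes, Versini, Mangold and Dieuleveut [9] expand the fixed point to first order in the step-size.

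The idea of a shifted reference point comes from this second group, and our shift is the analogue of the first-order disagreement term in [9]. It is also akin to the correctors of stochastic approximation [10]. Two things shorten the argument here. First, we use the explicit shift in place of the fixed point, so there is no implicitly defined point whose location and motion must be estimated. Second, we keep the random consensus matrix intact and remove it by a pathwise inequality, a form of the standard estimate for averaged operators [11]. What remains is the classical centralized argument [12], [13], which we include in full.

**Paper organization.** Section 2 recalls the model and the method. Section 3 contains the theorem and its proof. Section 4 shows by example that the conditions on $\alpha_0$ and $\beta_0$ are needed, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf I$ for the identity matrix, $\mathbf 1$ for the all-ones vector, and $\otimes$ for the Kronecker product. For symmetric matrices, $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite. Constants may depend on the problem, the weights and the initial point, but not on $k$.

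## 2. Model and algorithm

### A. Optimization and network models

The model is that of [1]. Each of $N$ nodes holds a cost $f_i:\mathbb R^m\to\mathbb R$, and the common goal is to minimize $f=\sum_{i=1}^N f_i$.

**Assumption 1.** Each $f_i$ is twice continuously differentiable, with $\mu\mathbf I\preceq\nabla^2 f_i\preceq L\mathbf I$ everywhere, where $0<\mu\le L<\infty$.

Let $\mathbf x^\star$ be the unique minimizer of $f$, and put $\mathbf x^o=\mathbf 1\otimes\mathbf x^\star$. For $\mathbf x\in\mathbb R^{Nm}$ with blocks $\mathbf x_1,\dots,\mathbf x_N$, let $F(\mathbf x)=\sum_i f_i(\mathbf x_i)$. Assumption 1 gives, for all $\mathbf x,\mathbf z\in\mathbb R^{Nm}$,

$$
\begin{aligned}
(\mathbf x-\mathbf z)^\top\big(\nabla F(\mathbf x)-\nabla F(\mathbf z)\big)&\ge\mu\|\mathbf x-\mathbf z\|^2,\\
\|\nabla F(\mathbf x)-\nabla F(\mathbf z)\|&\le L\|\mathbf x-\mathbf z\|.
\end{aligned}
\tag{1}
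$$

At time $k=0,1,\dots$, the nodes communicate over a random undirected graph, in which node $i$ has neighbor set $\Omega_i(k)$. We let its Laplacian $\mathcal L(k)$ act blockwise on $\mathbb R^{Nm}$:

$$
(\mathcal L(k)\mathbf x)_i=\sum_{j\in\Omega_i(k)}(\mathbf x_i-\mathbf x_j).
$$

**Assumption 2.** The matrices $\mathcal L(k)$ are i.i.d., and the links that occur with positive probability form a connected graph $\overline{\mathcal G}$.

Put $\overline{\mathcal L}=\mathbb E[\mathcal L(k)]$. If link $\{i,j\}$ has probability $p_{ij}$, then $\mathbf x^\top\overline{\mathcal L}\mathbf x=\sum_{i<j}p_{ij}\|\mathbf x_i-\mathbf x_j\|^2$. So the null space of the symmetric matrix $\overline{\mathcal L}$ consists of the vectors with equal blocks, and its range consists of the vectors whose blocks sum to zero. Also, $0\preceq\mathcal L(k)\preceq2\theta\mathbf I$ almost surely (a.s.), where $\theta$ is the maximal degree of $\overline{\mathcal G}$.

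### B. Gradient noise model and the algorithm

Let $\mathbf x(k)$ stack the nodes' estimates $\mathbf x_i(k)$, and let $\mathbf v(k)$ stack their gradient noises $\mathbf v_i(k)$. Starting from a deterministic $\mathbf x(0)$, the method is

$$
\mathbf x(k+1)=\mathbf W_k\mathbf x(k)-\alpha_k\big(\nabla F(\mathbf x(k))+\mathbf v(k)\big),
\qquad \mathbf W_k=\mathbf I-\beta_k\mathcal L(k),
\tag{2}
$$

with weights

$$
\alpha_k=\frac{\alpha_0}{k+1},\qquad
\beta_k=\frac{\beta_0}{(k+1)^\nu},\qquad
\alpha_0,\beta_0>0,\quad \nu\in[0,1/2].
$$

The definition of the method in [1] asks that $\beta_0$ be sufficiently small, for instance $\beta_0=1/(1+\theta)$. We need such a restriction only when $\nu=0$, where we require $\beta_0\|\mathcal L(k)\|<2$ a.s. This holds whenever $\beta_0\theta<1$, so it covers that choice. Section 4 shows that it cannot be dropped.

In all cases there is then a $\rho\in(0,1)$ such that, for all $k$ beyond a deterministic index,

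$$
0\preceq\beta_k\mathcal L(k)\preceq2\rho\,\mathbf I\quad\text{a.s.}
\tag{3}
$$

For $\nu>0$, this holds because $\beta_k\to0$. For $\nu=0$, it holds because there are finitely many graphs on $N$ nodes.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $\mathcal L(t)$ and $\mathbf v(t)$ for $t<k$.

**Assumption 3.** There are constants $c_v,c_v'\ge0$ such that, for all $i$ and $k$, a.s.,

$$
\mathbb E[\mathbf v_i(k)\mid\mathcal F_k]=0,\qquad
\mathbb E[\|\mathbf v_i(k)\|^2\mid\mathcal F_k]\le c_v\|\mathbf x_i(k)\|^2+c_v'.
$$

The iterate $\mathbf x(k)$ is $\mathcal F_k$-measurable. Since $\mathbf W_k$ is bounded and $\nabla F$ is Lipschitz, induction shows that each $\mathbf x(k)$ and $\mathbf v(k)$ is square integrable.

## 3. Performance analysis

### A. Statement of the main result and an auxiliary lemma

**Theorem 3.1.** *Let Assumptions 1–3 hold, and run algorithm (2) with $\alpha_0>1/(2\mu)$, $\beta_0>0$ and $\nu\in[0,1/2]$. If $\nu=0$, let $\beta_0\|\mathcal L(k)\|<2$ a.s. Then, for every node $i$,*

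$$
\mathbb E\|\mathbf x_i(k)-\mathbf x^\star\|^2=O(1/k).
$$

This contains [1, Theorem 3.1], which assumes $\alpha_0>2N/\mu$. Since $\nabla f$ is Lipschitz and vanishes at $\mathbf x^\star$, it also gives $\mathbb E[f(\mathbf x_i(k))-f(\mathbf x^\star)]=O(1/k)$.

**Proof strategy and auxiliary lemma.** Lemma 3.2 shows that a consensus step affects the usual expansion of a squared error only through the constant in the second-order term. The centralized argument therefore applies to any error sequence driven by a nearly unbiased descent direction (Subsection 3-B). We then choose a reference point for which the error of (2) is such a sequence (Subsection 3-C).

**Lemma 3.2.** *Let $\mathbf B$ be symmetric with $0\preceq\mathbf B\preceq2\rho\mathbf I$, where $\rho\in(0,1)$, and put $K=1/(1-\rho)$. Then, for all vectors $\mathbf y$ and $\mathbf p$,*

$$
\|(\mathbf I-\mathbf B)\mathbf y-\mathbf p\|^2\le\|\mathbf y\|^2-2\mathbf y^\top\mathbf p+K\|\mathbf p\|^2.
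$$

*Proof.* The left side equals $\|\mathbf y\|^2-2\mathbf y^\top\mathbf p-2\mathbf y^\top\mathbf B\mathbf y+\|\mathbf B\mathbf y+\mathbf p\|^2$. By convexity of $\|\cdot\|^2$ and the inequality $\mathbf B^2\preceq2\rho\mathbf B$,

$$
\|\mathbf B\mathbf y+\mathbf p\|^2\le\frac{\|\mathbf B\mathbf y\|^2}{\rho}+\frac{\|\mathbf p\|^2}{1-\rho}\le2\mathbf y^\top\mathbf B\mathbf y+K\|\mathbf p\|^2.\qquad\square
$$

### B. The mean square recursion

**Lemma 3.3.** *Let (3) hold and let $\alpha_0>1/(2\mu)$. Let $\mathbf y(k)$ and $\mathbf h(k)$ be square integrable random vectors with*

$$
\mathbf y(k+1)=\mathbf W_k\mathbf y(k)-\alpha_k\mathbf h(k),
\tag{4}
$$

*and put $s_k=\mathbb E\|\mathbf y(k)\|^2$. Suppose that, for some constant $c>0$ and all $k$,*

$$
\mathbb E[\mathbf y(k)^\top\mathbf h(k)]\ge\mu s_k-c\sqrt{\alpha_ks_k},
\qquad
\mathbb E\|\mathbf h(k)\|^2\le c(1+s_k).
\tag{5}
$$

*Then $s_k=O(1/k)$.*

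*Proof.* For large $k$, apply Lemma 3.2 to each realization of (4), with $\mathbf B=\beta_k\mathcal L(k)$ and $\mathbf p=\alpha_k\mathbf h(k)$. Taking expectations and using (5),

$$
s_{k+1}\le(1-2\mu\alpha_k)s_k+2c\alpha_k\sqrt{\alpha_ks_k}+Kc\alpha_k^2(1+s_k).
$$

Fix $\varepsilon>0$ with $a:=2(\mu-\varepsilon)\alpha_0>1$. We have $2c\sqrt{\alpha_ks_k}\le\varepsilon s_k+c^2\alpha_k/\varepsilon$, and $Kc\alpha_k\le\varepsilon$ for large $k$. Hence, with $D=\alpha_0^2(c^2/\varepsilon+Kc)$ and some integer $k_1\ge a$,

$$
s_{k+1}\le\Big(1-\frac a{k+1}\Big)s_k+\frac D{(k+1)^2},\qquad k\ge k_1.
$$

Let $M=\max\{k_1s_{k_1},\,D/(a-1)\}$. If $k\ge k_1$ and $ks_k\le M$, then

$$
(k+1)s_{k+1}\le(k+1-a)\frac Mk+\frac Dk=M-\frac{(a-1)M-D}{k}\le M.
$$

By induction, $s_k\le M/k$ for all $k\ge k_1$. $\square$

### C. Proof of Theorem 3.1

We first suppose, as is customary, that $\mathcal L(k)$ is independent of $\mathcal F_k$. The last paragraph of the proof removes this supposition.

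*The reference point.* The blocks of $\nabla F(\mathbf x^o)$ sum to $\nabla f(\mathbf x^\star)=0$, so there is a vector $\mathbf u$ with

$$
\overline{\mathcal L}\mathbf u=-\nabla F(\mathbf x^o).
\tag{6}
$$

Define

$$
\gamma_k=\frac{\alpha_k}{\beta_k},\qquad
\mathbf z(k)=\mathbf x^o+\gamma_k\mathbf u,\qquad
\mathbf y(k)=\mathbf x(k)-\mathbf z(k).
$$

Since $\gamma_k=(\alpha_0/\beta_0)(k+1)^{\nu-1}$ and $0\le\nu\le1/2$,

$$
\gamma_k=O(\sqrt{\alpha_k}),\qquad|\gamma_{k+1}-\gamma_k|\le\frac{\gamma_k}{k+1}.
\tag{7}
$$

In particular, $\|\mathbf z(k)-\mathbf x^o\|^2=O(1/k)$. It therefore suffices to show that $s_k=\mathbb E\|\mathbf y(k)\|^2$ is $O(1/k)$.

*The error equation.* Because $\mathcal L(k)\mathbf x^o=0$, we have $\mathbf W_k\mathbf z(k)=\mathbf z(k)-\alpha_k\mathcal L(k)\mathbf u$. Substituting $\mathbf x(k)=\mathbf y(k)+\mathbf z(k)$ in (2) and using (6), we obtain (4) with

$$
\mathbf h(k)=\nabla F(\mathbf x(k))-\nabla F(\mathbf z(k))+\mathbf w(k)+\mathbf b(k),
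\tag{8}
$$

where

$$
\begin{aligned}
\mathbf w(k)&=\mathbf v(k)+\big(\mathcal L(k)-\overline{\mathcal L}\big)\mathbf u,\\
\mathbf b(k)&=\nabla F(\mathbf z(k))-\nabla F(\mathbf x^o)+\frac{\gamma_{k+1}-\gamma_k}{\alpha_k}\,\mathbf u.
\end{aligned}
$$

*Verification of (5).* The noise satisfies $\mathbb E[\mathbf w(k)\mid\mathcal F_k]=0$. The bias $\mathbf b(k)$ is deterministic, and by (1) and (7),

$$
\|\mathbf b(k)\|\le(L+1/\alpha_0)\,\gamma_k\|\mathbf u\|=O(\sqrt{\alpha_k}).
$$

As $\mathbf y(k)$ is $\mathcal F_k$-measurable, (1) and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\mathbb E[\mathbf y(k)^\top\mathbf h(k)]&\ge\mu s_k-\|\mathbf b(k)\|\sqrt{s_k},\\
\mathbb E\|\mathbf h(k)\|^2&\le3\big(L^2s_k+\mathbb E\|\mathbf w(k)\|^2+\|\mathbf b(k)\|^2\big).
\end{aligned}
$$

By Assumption 3, $\mathbb E\|\mathbf v(k)\|^2\le2c_v\big(s_k+\mathbb E\|\mathbf z(k)\|^2\big)+Nc_v'$. Since $\mathbf z(k)$ and $\mathcal L(k)$ are uniformly bounded, it follows that $\mathbb E\|\mathbf w(k)\|^2=O(1+s_k)$. Thus (5) holds, and Lemma 3.3 gives $s_k=O(1/k)$.

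*Removing the independence.* Read literally, Assumptions 2 and 3 allow the noise to depend on future graphs. To cover this, let $\widehat{\mathbf x}(k)$ be generated by (2) with the same graphs and initial point but with zero noise. Its history consists of past graphs only, so the case just proved gives $\mathbb E\|\widehat{\mathbf x}(k)-\mathbf x^o\|^2=O(1/k)$. The difference $\mathbf x(k)-\widehat{\mathbf x}(k)$ satisfies (4) and (8) with $\mathbf z(k)=\widehat{\mathbf x}(k)$, $\mathbf w(k)=\mathbf v(k)$ and $\mathbf b(k)=0$. Since $\widehat{\mathbf x}(k)$ is $\mathcal F_k$-measurable and bounded in mean square, the same estimates give (5). Lemma 3.3 yields $\mathbb E\|\mathbf x(k)-\widehat{\mathbf x}(k)\|^2=O(1/k)$, and the triangle inequality completes the proof. $\square$

## 4. Analytical example

Take $m=1$ and $f_i(x)=\mu x^2/2$ for all $i$, so that $x^\star=0$.

**The condition on $\alpha_0$.** Let the noises be i.i.d. over nodes and time, independent of the graphs, with mean zero and variance $\sigma^2>0$. The consensus step preserves the network average $\overline x(k)$, so $r_k=\mathbb E[\overline x(k)^2]$ satisfies

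$$
r_{k+1}=(1-\mu\alpha_k)^2r_k+\alpha_k^2\sigma^2/N.
$$

If $\alpha_0\le1/(2\mu)$, then $(1-\mu\alpha_k)^2\ge k/(k+1)$, and hence

$$
(k+1)r_{k+1}\ge kr_k+\frac{\alpha_0^2\sigma^2}{N(k+1)}.
$$

Thus $kr_k\to\infty$. Since $r_k\le\max_i\mathbb E[x_i(k)^2]$, the $O(1/k)$ rate fails, and the threshold in Theorem 3.1 is sharp.

In the same range of $\alpha_0$ we also have $r_k\ge r_1\prod_{j=1}^{k-1}(1-\mu\alpha_j)^2$, and this lower bound has order $k^{-2\mu\alpha_0}$. So the $O(\ln(k)/k)$ rate that a side remark in [1] states for every $\alpha_0>0$ does not hold in general when $\alpha_0<1/(2\mu)$.

**The condition on $\beta_0$.** Let $\nu=0$, and take two nodes joined by a permanent link, with no noise. Here $\|\mathcal L(k)\|=2$, so Theorem 3.1 requires $\beta_0<1$. The difference $d(k)=x_1(k)-x_2(k)$ satisfies

$$
d(k+1)=(1-2\beta_0-\mu\alpha_k)\,d(k).
$$

If $\beta_0\ge1$ and $d(0)\ne0$, then $|d(k)|$ increases, and the method does not converge. The smallness of $\beta_0$ required in [1] is therefore needed for constant consensus weights.

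## 5. Conclusion

We proved the $O(1/k)$ MSE rate of [1] from a single scalar recursion. Shifting the reference point by $(\alpha_k/\beta_k)\mathbf u$ turns the mismatch between the local gradients into zero-mean noise plus a bias of order $\alpha_k/\beta_k$. The condition $\nu\le1/2$ makes this bias $O(k^{-1/2})$. Once Lemma 3.2 has removed the consensus matrix, the centralized argument applies, with the centralized step-size threshold $\alpha_0>1/(2\mu)$.
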